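# Exact Learning Coefficients of Three-Layer Tanh Neural Networks of Every Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian behavior of a neural network with redundant hidden units is controlled by its learning coefficient. For the three-layer network with activation tanh, exact values have been available only for a single input unit or a very small hidden layer.

We determine the learning coefficient for every number $N\ge2$ of inputs, every number of outputs, every width and every true network. With Aoyagi's result for $N=1$, this settles the problem for this model. The answer is an explicit minimum of linear functions of the width, with one sporadic value when there are three redundant units. It shows exactly when the known upper bounds are sharp.

The proof uses jets instead of a resolution of singularities. A duality makes the hidden units exchangeable, and derivatives at a few units then reduce the lower bound to counting monomials.

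**Keywords:** three-layer neural networks, singular learning theory, real log canonical threshold, jet schemes

## 1. Introduction

A neural network with more hidden units than the data require is a singular statistical model. In the expansion of its Bayesian free energy, half the number of parameters is replaced by the learning coefficient $\lambda$ [13]. This number is needed by the criterion sBIC [7], and its local version is what estimators such as that of Lau et al. [10] approximate.

The three-layer tanh network is the standard example of the theory, but its learning coefficient has remained unknown in general. Watanabe [12] gave an upper bound, and recently analyzed it for large widths [14]. Aoyagi and Watanabe solved the case of one input and one output [4], and the case of linear activation [5]. Aoyagi reduced the problem to Vandermonde matrix type singularities and solved it for one input [1]. She later obtained further bounds, and exact values for very small widths [2, 3]. Kurumadani [9] expressed an upper bound for local learning coefficients as a counting rule, and asked for sharper bounds and for conditions for equality.

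The obstacle is the lower bound. With two or more inputs, the multivariate Vandermonde matrix of the input weights drops rank whenever the weights lie on a suitable algebraic variety. All these degenerations must be controlled at once. In this paper we do so, and obtain the exact value with no restriction on the size of the network.

We rely on Mustață's description of log canonical thresholds by jets [11], which is applied to reduced-rank regression in [15]. We also adapt two known ideas. One is degeneration to monomials, as in de Fernex, Ein and Mustață [6]. The other is to filter a space of polynomials by vanishing conditions, as in Hirschowitz's Horace method [8].

Section 2 states the theorem and Section 3 compares it with earlier results. Section 4 gives the proof, with the details of the lower bound in Appendices A–D. Section 5 concludes.

#### Notation and assumptions

The model has $N\ge2$ inputs, $H$ hidden units and $M$ outputs. The noise is standard normal, and the regression function is
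$$x\mapsto\sum_{i=1}^H a_i\,\sigma(b_i^\top x),\qquad a_i\in\mathbb R^M,\ b_i\in\mathbb R^N .$$
The activation $\sigma$ is odd and real analytic on $\mathbb R$, with $\sigma^{(k)}(0)\ne0$ for every odd $k$. Examples are tanh, sin and arctan. The input distribution has compact support and a positive density on some open set.

The true network has $H^*<H$ units, with $a_i^*\neq0$, $b_i^*\ne0$ and $b_i^*\ne\pm b_j^*$ for $i\ne j$. Every minimal representation has this form. We put $h=H-H^*$.

As in [9], $P_1$ and $P_2$ are the parameters whose first $H^*$ units are the true ones and whose other units have $a_i=0$. The other units have $b_i=0$ at $P_1$, and $b_i=b^*_{H^*}$ at $P_2$, which is defined when $H^*\ge1$. The parameter set is compact and contains these points in its interior. The prior is smooth and positive.

Let $K$ be the Kullback–Leibler divergence. Near a zero $P$ of $K$, the set $\{K\le\epsilon^2\}$ has volume $\epsilon^{2\lambda_P}$ up to logarithmic factors. This defines the local learning coefficient $\lambda_P$, and $\lambda=\min_P\lambda_P$. We write $u_+=\max(u,0)$.

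## 2. Main Theorem

Let $n_k=\binom{N+k-1}{k}$. For odd $d$ and $0\le r\le N$, put
$$D_d=\sum_{k\le d,\ k\text{ odd}}n_k,\qquad T_d=\frac1N\sum_{k\le d,\ k\text{ odd}}k\,n_k,$$
$$L_{d,r}(h)=MD_d+(h-MT_d)\Big(\frac rd+\frac{N-r}{d+2}\Big)-\frac{2r(N-r)}{d(d+2)} .$$
Note that $L_{d,0}=L_{d+2,N}$. Define
$$F(h)=\min\big\{\,Mh,\ L_{d,r}(h)\ :\ d\text{ odd},\ (N-h)_+\le r\le N\,\big\}.$$
Let $G(h)$ be the smallest of the following numbers:

- $Nh-\frac12f(h+N-M+1-f)$, for integers $0\le f\le\min(h,N)$;
- $3M-\frac16$, if $h=3$ and $N=M+1$;
- $\frac23h+1$, if $h\ge3$ and $(N,M)=(2,1)$.

**Main Theorem.** *For all $N\ge2$, $M\ge1$ and $H>H^*\ge0$,*
$$2\lambda_{P_1}=(M+N)H^*+F(h),$$
$$2\lambda=\begin{cases}F(H)&\text{if }H^*=0,\\ (M+N)H^*+\min\{F(h),G(h)\}&\text{if }H^*\ge1.\end{cases}$$

**Remark 2.1.** Each term describes one way of making the redundant units negligible. The term $Mh$ comes from small output weights. The term $L_{d,r}$ comes from input weights of size $\epsilon^{1/d}$ in $r$ directions and $\epsilon^{1/(d+2)}$ in the others. Its last summand accounts for the choice of these directions. The terms of $G$ come from redundant units that gather around a true unit.

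## 3. Comparison with known bounds

The counting rule of [9] bounds $2\lambda_{P_1}-(M+N)H^*$ by the minimum of $Mh$ and the numbers $L_{d,N}(h)$. By the Main Theorem, this bound is exact whenever $|h-MT_d|\ge N-1$ for all odd $d$. It is strict at $h=MT_d$ for every odd $d\ge3$ with $Md>N$. Thus, for every $N\ge2$ and every $M$, each alternative occurs at infinitely many widths.

| $(N,M,h)$ | bound of [9] | $F(h)$ | $\min\{F(h),G(h)\}$ |
|---|---|---|---|
| $(3,2,3)$ | $6$ | $6$ | $35/6$ |
| $(3,3,3)$ | $9$ | $23/3$ | $7$ |
| $(10,10,10)$ | $100$ | $250/3$ | $250/3$ |
| $(10,5,335)$ | $1150$ | $3440/3$ | $3440/3$ |

Let $d_0$ be the largest odd integer with $Md_0\le N$, or $d_0=1$ if $M>N$. Define $H_0$ by
$$MH_0=L_{d_0,0}(H_0).$$
The proof shows that, when $N\ge2M$, every redundant unit adds exactly $M/2$ to $\lambda_{P_1}$ up to $h=H_0$, and less afterwards. As $h\to\infty$,
$$\lambda\sim\frac{N+1}2\Big(\frac{M}{2\,(N+1)!}\Big)^{1/(N+1)}h^{N/(N+1)},$$
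so the order of growth in [14] is correct.

## 4. Proof of the Main Theorem

### Step 1: Reduction to polynomial ideals

This step is standard; compare [1]. Let $\mathfrak a$ be the ideal generated by the components of $\sum_i a_if(b_i)-\sum_i a_i^*f(b_i^*)$, for odd polynomials $f$. It is generated by the Taylor coefficients in $x$ of the difference of the two regression functions. By analytic continuation in $x$ and Krull's intersection theorem, it is also generated locally by the $L^2$ inner products of that difference with fixed functions. Hence $K$ is locally comparable to a sum of squares of generators of $\mathfrak a$. In particular, $2\lambda_P$ is at least the complex log canonical threshold $\operatorname{lct}_P(\mathfrak a)$.

Group the units according to the value of $\pm b_i$ at $P$. By the Chinese remainder theorem, $\mathfrak a$ is locally a sum of ideals in separate variables, one for each group. The thresholds of these ideals add. After sign changes, a translation and a linear change of outputs, there are three types.

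- A group of $k$ units at $0$ gives $\mathfrak a_k=\big(\sum_{i=1}^k a_{\kappa i}f(b_i):f\text{ odd},\ \kappa\le M\big)$.
- A group of $k+1$ units at a true unit gives $\mathfrak a_k^*=\big(\sum_{i=0}^k a_{\kappa i}f(b_i)-\delta_{\kappa1}f(0):f\text{ arbitrary},\ \kappa\le M\big)$.
- Any other group of $k$ units gives an ideal containing $\mathfrak a_k$.

### Step 2: Upper bounds

A true unit that is alone in its group contributes $M+N$ to $2\lambda_P$.

Let $0\le w_1\le\dots\le w_N$, with $w_j$ constant for $j>h$. The $h\times N$ matrices whose $j$-th singular value is at most a small multiple of $\epsilon^{w_j}$ fill a set with volume exponent $\sum_j(h+N+1-2j)w_j$. In suitable orthonormal coordinates, their rows satisfy $b_i^\alpha=O(\epsilon^{w\cdot\alpha})$.

At $P_1$ the equations are linear in $a$. By the pigeonhole principle, they are $O(\epsilon)$ on a set of $a$ with volume exponent at most $M\sum_{|\alpha|\text{ odd}}(1-w\cdot\alpha)_+$. Taking $N-r$ of the $w_j$ equal to $1/(d+2)$ and $r$ equal to $1/d$ gives the total $L_{d,r}(h)$. Taking $|a|\le\epsilon$ gives $Mh$.

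At $P_2$, the equations with $f=1$, and those with $\kappa=1$ and $f$ linear, determine $(a_0,b_0)$. They contribute $M+N$. The point $b_0=-\sum_{i\ge1}a_{1i}b_i/a_{10}$ obeys the same bounds as the other $b_i$. The equations with $\kappa\ge2$ remain linear in $a_{\kappa\cdot}$. We make three choices of $w$.

- Take $f$ entries $\frac12$ and $N-f$ entries $1$. This gives the first term of $G$.
- For $h=3$ and $N=M+1$, take $w=(\frac13,\frac12,\frac23,\dots,\frac23)$, and require $|a_{\kappa\cdot}|\le\epsilon^{1/3}$ for $\kappa\ge2$. The exponent is $(\frac32N-\frac23)+\frac12+\frac32(M-1)=3M-\frac16$.
- For $(N,M)=(2,1)$, take $w=(\frac13,\frac13)$. This gives $\frac23h+1$.

In the last two cases, at most three quadratic monomials constrain $a_{1\cdot}$. After division by $\epsilon^{w\cdot\alpha}$, their equations form a submersion at $a_{1\cdot}=0$ for an open set of rescaled matrices. So they contribute the same exponent as linear equations.

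### Step 3: Passage to jets

Let $\Omega\supset\mathbb C$ be algebraically closed, of uncountable transcendence degree over $\mathbb C$, and let $O=\Omega[[t]]$. For a tuple $b$ of elements of $O/t^m$, let $\operatorname{cd}(b)$ be the number of its coefficients minus their transcendence degree over $\mathbb C$. By Mustață's theorem [11], the smallest local threshold of a complex polynomial ideal is the infimum of $\operatorname{cd}/m$ over all $m$ and all its zeros modulo $t^m$.

Given modules $V^1,\dots,V^M\subset O[x]$ and points $b_1,\dots,b_h\in(O/t^m)^N$, put
$$\Gamma(b)=\operatorname{cd}(b)+\sum_{\kappa=1}^M\operatorname{len}\operatorname{im}\big(V^\kappa\to(O/t^m)^h\big),$$
where the maps are evaluation. Let $\Lambda(h)=\inf_{m,b}\Gamma(b)/m$ when each $V^\kappa$ consists of the odd polynomials. Let $\Lambda^*(h)$ be the same infimum when $V^1=(x)^2$ and $V^2=\dots=V^M=(x)$, where $(x)$ is the ideal of the origin. By the Noetherian property, we may truncate these modules in any sufficiently large degree.

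**Lemma 4.1.**

1. $\operatorname{lct}(\mathfrak a_h)=\Lambda(h)$.
2. *The functions $\Lambda$ and $\Lambda^*$ are concave and vanish at $0$. In their definition, the $b_i$ may be taken to be independent generic points of one irreducible variety.*
3. $\operatorname{lct}(\mathfrak a_h^*)\ge M+N+\Lambda^*(h)$.

*Proof.* (1) For fixed $b$, the solutions $a$ form a linear space whose codimension is the sum of the lengths.

(2) That sum is also the codimension of the set of $\psi\in\prod_\kappa V^\kappa/t^m$ that vanish at all $b_i$. Counting pairs $(\psi,b)$ in the other order gives
$$\min_b\Gamma(b)=\min_\psi\big(\operatorname{cd}(\psi)+h\operatorname{codim}\{\psi=0\}\big).$$
This is a minimum of affine functions of $h$. It is attained at independent generic points of a largest component of $\{\psi=0\}$.

(3) Let $(a,b)$ be a zero modulo $t^m$. Some $a_{1i}$ is a unit, say $a_{10}$. Then the sets $\{b_0,b_1,\dots,b_h\}$ and $\{0,b_1,\dots,b_h\}$ have the same vanishing ideal $J$ modulo $t^m$. If $\ell$ is its colength, then $\operatorname{cd}(a,b)\ge\operatorname{cd}(b)+M\ell$.

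Let $\tau(p)$ be the length of the module $\nabla J(p)$ modulo $t^m$. This is the codimension of the tangent space at $p$ to the zero scheme of $J$. Write $\{0,b_0\}=\{p,p'\}$ with $\tau(p)\le\tau(p')$, and put $b'=(b_i-p)_{i\ge1}$. The translated zero scheme is defined by $b'$ and contains $p'-p$. Hence $\operatorname{cd}(b)\ge\operatorname{cd}(b')+\tau(p')$. Also
$$\Gamma(b')=\operatorname{cd}(b')+M(\ell-m)-Nm+\tau(p).$$
Therefore $\operatorname{cd}(a,b)\ge\Gamma(b')+(M+N)m$. ∎

### Step 4: Lower bounds

The following proposition is proved in Appendices C and D.

**Proposition 4.2.** $\Lambda\ge F$ *and* $\Lambda^*\ge\min\{F,G\}$.

The functions $\Lambda$ and $\min\{\Lambda,\Lambda^*\}$ are concave and vanish at $0$, so they are subadditive. Step 1 and Lemma 4.1 then give, at every zero $P$ of $K$,
$$2\lambda_P\ge(M+N)H^*+\min\{\Lambda(h),\Lambda^*(h)\}.$$
If $P=P_1$ or $H^*=0$, the minimum can be replaced by $\Lambda(h)$. Together with Step 2, this proves the Main Theorem. ∎

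## 5. Conclusion

We have determined the learning coefficient of three-layer tanh networks for all sizes with $N\ge2$. The input weights can degenerate onto arbitrary algebraic varieties, but the minimum is always attained by degenerations onto linear subspaces. We have not determined the multiplicity of $\lambda$. Activations whose Taylor series has a different support, and networks with biases, are also not covered.

## Appendix A. Preparation for the Lower Bound

### A.1 Generic points

Fix $m$ and a variety as in Lemma 4.1(2). Let $\mathcal X\subset O^N$ be its preimage, and let $b_1,b_2,\dots$ be independent generic points of $\mathcal X$. Let $k_p$ be the algebraic closure of the field generated over $\mathbb C$ by the coefficients of $b_1,\dots,b_p$.

Let $\mathcal X_i$ be the closure of $b_i$ over $k_{i-1}$, and let $c_i$ be its codimension. It is the smallest closed set over $k_{i-1}$ that contains $\mathcal X$. Thus the $\mathcal X_i$ decrease, the $c_i$ increase, and **every $\mathcal X_i$ contains every $b_j$**.

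For $f\in\Omega((t))[x]$, let $v(f)$ be the least order in $t$ of $f$ on $\mathcal X$. A *lattice* is a finitely generated $O$-module $\mathsf L$ of polynomials on which $v\ge0$. It has a basis $f_j$ with $v(\sum u_jf_j)=\min_j(\operatorname{ord}u_j+e_j)$, where $e_1(\mathsf L)\le e_2(\mathsf L)\le\cdots$. For integers $\nu\ge0$, put
$$\ell_\nu(\mathsf L)=\operatorname{len}\big(\mathsf L/\{v\ge\nu\}\big)=\sum_j(\nu-e_j)_+ .$$
The leading coefficients of the $f_j$ are linearly independent functions on $\mathcal X$. If $\mathsf L$ is defined over $k_p$, we can therefore choose the basis so that each matrix $(t^{-e_j}f_j(b_{p+i}))_{i,j\le q}$ is invertible over $O$. We use five facts.

**(F1)** $\Gamma=\sum_{i\le h}c_i+\sum_\kappa\sum_{j\le h}(m-e_j(V^\kappa))_+$.

**(F2)** *Let $\mathsf L$ be defined over $k_p$ and let $\nu\le e_q(\mathsf L)$. Every $f\in\mathsf L$ with $v(f)\ge\nu$ has order at least $\nu$ on $\mathcal X_{p+q}$.*

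Indeed, these $f$ are exactly those that vanish modulo $t^\nu$ at $b_{p+1},\dots,b_{p+q-1}$. They form a module defined over $k_{p+q-1}$.

**(F3)** *If $\ell_\nu(\mathsf L)\ge l\nu-C$ for all $\nu\le e_{\lceil l\rceil}(\mathsf L)$, then this holds for all $\nu$.*

Beyond that point, the left side has slope at least $l$.

**(F4)** $e_{i+j-1}(\mathsf L\mathsf L')\le e_i(\mathsf L)+e_j(\mathsf L')$.

This is Hopf's inequality $\dim EE'\ge\dim E+\dim E'-1$, applied to spaces of leading coefficients in the function field of $\mathcal X$.

**(F5)** *Under the hypotheses of (F2), let $b\in\mathcal X$ and $\mathsf L'=\{f\in\mathsf L:\nabla f(b)=0\}$, where $\mathsf L\subset O[x]$. For any $g_1,\dots,g_N\in\mathsf L$,*
$$\ell_\nu(\mathsf L)-\ell_\nu(\mathsf L')\ge N\nu-\operatorname{ord}\det(\nabla g_k(b))-c_{p+q}.$$

Indeed, modulo $t^\nu$ the gradients of $\mathsf L$ have length at least $N\nu-\operatorname{ord}\det$. The gradients of the elements with $v\ge\nu$ annihilate the tangent space of $\mathcal X_{p+q}$ at $b$, so they have length at most $c_{p+q}$.

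Apply the basis construction to the linear forms, and then use Gaussian elimination. We obtain coordinates $x_1,\dots,x_N$ over $O$ and integers $w_1\le\dots\le w_N$ with
$$x_j(b_i)=0\quad(i<j),\qquad v(x_j)=\operatorname{ord}x_j(b_i)=w_j\quad(i\ge j).$$
From now on, $x^\alpha$ refers to these coordinates. By (F2), $c_i\ge\sum_j\min(w_i,w_j)$ for $i\le N$.

Let $y_1,\dots,y_N$ be the linear forms dual to $b_1,\dots,b_N$, and put $\mathsf Y=O[y]=O[t^{-w_j}x_j]$. For $i>N$, (F2) shows that $\mathcal X_i$ lies in $\{y\in O^N\}$. Its codimension there is $c_i'=c_i-\sum_jw_j$.

Suppose that $h\ge M+N$, and put $\nu_\kappa=\min\{m,e_{h+1-\kappa}(V^\kappa)\}$. Since $V^1\subset\dots\subset V^M$, the $\kappa$-th sum in (F1) is at least
$$\ell_{\nu_\kappa}(V^\kappa)+(h+1-\kappa)(m-\nu_\kappa)+\sum_{\kappa'<\kappa}(m-\nu_{\kappa'}).$$
Hence
$$\Gamma\ge\sum_j(h+N+1-2j)w_j+\sum_{i=N+1}^hc_i'+\sum_\kappa\big[\ell_{\nu_\kappa}(V^\kappa)+(h+M+1-2\kappa)(m-\nu_\kappa)\big].\tag{A.1}$$

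### A.2 Blocks and their prices

For $i>N$, let $\mathsf Y_i\supset\mathsf Y$ be the ring of polynomials of nonnegative order on $\mathcal X_i$. A *block* is a quotient map $\pi:W\to W/W'$ of spaces of polynomials. Its *cost* on a subspace $U\subset W$ at $i$ is
$$\operatorname{len}\big((\pi(W\cap\mathsf Y_i)\cap\pi U)/\pi(U\cap\mathsf Y)\big).$$

Let $V_d$ be the space of odd polynomials of degree at most $d$, and let $z=1-\sum_jy_j^2$. The monomials $y^\alpha z^\rho$ with $|\alpha|+2\rho=d$ form a basis of $V_d\cap\mathsf Y$. At $b_j$ we use the étale coordinates $y_k/y_j$, of degree $1$, and $z/y_j^2$, of degree $2$. In them, $y^\alpha z^\rho$ is $y_j^d$ times a monomial of degree $d-\alpha_j$.

We use four kinds of blocks.

- A *value block* takes the value at $b_j$.
- A *gradient block* takes the gradient at $b_j$, on polynomials that vanish there.
- A *vertex block of order $o$* takes the part of degree $o$ at $b_j$, on polynomials with no terms of lower degree there.
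- The *top block* takes the homogeneous part of degree $d+2$. It is applied to elements of $V_{d+2}$ whose values and gradients vanish at $b_1,\dots,b_N$.

In all our applications, $U\cap\mathsf Y$ maps onto the integral vectors of $\pi U$. Either $U$ is defined over $\mathbb C$ in the coordinates $y$, or it is cut out of a space containing $V_d$ with $d\ge3$. In the second case we use that $V_d\cap\mathsf Y$ takes all integral values and gradients at $b_1,\dots,b_N$.

**Lemma A.1.** *Let $N<i\le h$.*

1. *A value block costs $0$. A gradient block costs at most $c_i'$.*
2. *If $\pi U$ is spanned by a random set of monomials $x^\alpha$, chosen with probabilities $\theta_\alpha$, the top block has expected cost at most $c_i'\max_k\sum_\alpha\theta_\alpha\alpha_k$.*
3. *There are nondecreasing sequences $\xi_i,\zeta_i\ge0$ with $\xi_i+\zeta_i\le c_i'$ such that a vertex block at $b_j$, with $\pi U$ spanned by a set $\mathcal B$ of monomials $y^\alpha z^\rho$, costs at most*
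$$\frac{\xi_i}{N-1}\sum_{\mathcal B}(|\alpha|-\alpha_j)+\zeta_i\sum_{\mathcal B}\rho .$$

*Proof.* The claim for value blocks holds because $b_j\in\mathcal X_i$.

For the others, give the coordinates $\eta_1,\dots,\eta_N$ positive weights that refine the degree and separate the finitely many monomials involved. Give every $t$-coefficient of $\eta_k$ the weight of $\eta_k$. For local coordinates at $b_j$, the weighted tangent cone of $\mathcal X_i$ at $b_j$ has pure codimension $c_i'$. Let $\omega_k$ be the generic order of $\eta_k$ on one of its components. Then $\sum_k\omega_k\le c_i'$.

If $f\in\mathsf Y_i$ has lowest term $f_\gamma\eta^\gamma$, that term is integral on the cone. Thus $\operatorname{ord}f_\gamma\ge-\omega\cdot\gamma$. A triangular basis now bounds the cost by $\sum_\gamma\omega\cdot\gamma$, summed over the monomials of the block. This proves (1). For (2), use the coordinates $t^{-w_k}x_k$, highest terms, and the cone at infinity.

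For (3), fix one vertex and one choice of weights. The cones decrease with $i$, so we can choose nested components. Let $\zeta_i$ be the order of $z/y_j^2$, and let $\xi_i$ be the sum of the other orders. Every permutation of $b_1,\dots,b_N$ extends to an automorphism of $\Omega$ that preserves $\mathcal X$ and all $\mathcal X_i$ with $i>N$. The cost bound therefore holds at every vertex and for every permutation of the orders of the $y_k/y_j$. Average over these permutations. ∎

A block has *price* $(p,p')$ if its expected cost is at most $p\xi_i+p'\zeta_i$. It has *scalar price* $p$ if its expected cost is at most $pc_i'$. A scalar price is counted as $(p,p)$.

### A.3 Chains

A *chain* is a sequence $W_0\supset W_1\supset\dots\supset0$ of spaces defined over $k_N$, together with random subspaces $U_0\subset U_1\subset\cdots$ of $W_0$. Its $j$-th block $W_j\to W_j/W_{j+1}$ is applied to $U_j\cap W_j$. The *index* of this block is
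$$N+\lceil\mathbb E\dim(U_j\cap W_j)\rceil .$$
Put $\ell^0_\nu(\mathsf L)=\operatorname{len}\big(\mathsf L/(\mathsf L\cap t^\nu\mathsf Y)\big)$.

**Lemma A.2.** *For every lattice $\mathsf L\subset\mathsf Y$ defined over $k_N$ and every $\nu$,*
$$\ell_\nu(\mathsf L\cap W_j)\ge\mathbb E\,\ell^0_\nu(\mathsf L\cap U_j\cap W_j)-\sum_{j'\ge j}(\text{expected cost of block }j'\text{ at its index}).$$

*Proof.* We use descending induction on $j$. Replace $\mathsf L$ by $(\mathsf L\cap W_j)+t^\nu(\mathsf Y\cap W_j)$. This leaves the left side unchanged and does not decrease the right side.

Put $U=U_j\cap W_j$ and $\operatorname{wt}(U)=\operatorname{len}((U\cap\mathsf Y)/(U\cap\mathsf L))$. Then $\ell^0_\mu(\mathsf L\cap U)\ge\mu\dim U-\operatorname{wt}(U)$ for all $\mu$, with equality at $\mu=\nu$. So it suffices to prove, for all $\mu$, that
$$\ell_\mu(\mathsf L)\ge\mu\,\mathbb E\dim U-\mathbb E\operatorname{wt}(U)-\text{costs}.$$
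By (F3) we may assume that $\mu\le e_{\lceil\mathbb E\dim U\rceil}(\mathsf L)$. By (F2), the module $J=\{f\in\mathsf L:v(f)\ge\mu\}$ then lies in $t^\mu\mathsf Y_i$, where $i$ is the index. Comparing volumes in $\pi U$ gives
$$\ell_\mu(\mathsf L)-\ell_\mu(\mathsf L\cap W_{j+1})=\operatorname{len}(\pi\mathsf L/\pi J)\ge\mu\dim\pi U-\operatorname{wt}(U)+\operatorname{wt}(U\cap W_{j+1})-\text{cost}.$$
Take expectations and add the inductive hypothesis, using $U_j\subset U_{j+1}$. ∎

All our chains begin with the value blocks at $b_1,\dots,b_N$, followed by the gradient blocks there. Blocks with scalar price precede all others. We write $(X,Z)$ for the total price up to and including a given block.

**Proposition A.3.** *Let $h\ge M+N$. For each $\kappa$, take a chain in which $U_0$ is spanned by monomials $x^\alpha\in V^\kappa$, chosen with probabilities $\theta_{\kappa\alpha}$. Suppose that:*

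- **(i)** $l_\kappa:=\sum_\alpha\theta_{\kappa\alpha}\le h+M+1-2\kappa$ *for each $\kappa$;*
- **(ii)** $\sum_{\kappa,\alpha}\theta_{\kappa\alpha}\,w\cdot\alpha\le\sum_j(h+N+1-2j)w_j$;
- **(iii)** $M\max(X,Z)+\text{index}\le h+1$ *for each block after the first gradient block.*

*Then $\Gamma\ge m\sum_\kappa l_\kappa$.*

*Proof.* Apply Lemma A.2 to $V^\kappa$ at $\nu_\kappa$. By (F2) with $p=0$, the first gradient block may be charged at $i=h+1-\kappa$. These blocks use the last $M$ terms $c'_i$ in (A.1).

Give each output the fraction $1/M$ of every other $c_i'$. Pay for its remaining blocks in order, from $i=h-M$ downwards, treating $\xi$ and $\zeta$ separately. By (iii), each block is paid from terms at or above its index. All three sequences are nondecreasing, so all costs are covered.

What remains of $\ell_{\nu_\kappa}(V^\kappa)$ is at least $\sum_\alpha\theta_{\kappa\alpha}(\nu_\kappa-w\cdot\alpha)$. Now (i), (ii) and (A.1) give the claim. ∎

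## Appendix B. Counting Monomials

The *standard chain* continues, after the gradient blocks, with the vertex blocks of orders $o=2,3,\dots$. Each order is taken at $b_1,\dots,b_{N-1}$ in turn.

Apply it to $U=V_d$, where $d=2s+1\ge3$. The value and gradient at $b_j$ remove $y_j^d$, the $y_j^{d-1}y_k$, and $y_j^{d-2}z$. The vertex block of order $o$ at $b_j$ removes the remaining monomials with $\alpha_j=a$, where $a=d-o$ is its *level*.

For a vertex block, let $A$ be the dimension just before it, and put
$$R=D_d-N-A,\qquad S=MT_d-M\max(X,Z)-A .$$
We keep this notation, with $A=0$, once $V_d$ is exhausted. Put
$$\beta(u,p)=p\tbinom{u+1}2+u+1,\qquad \Sigma_d=(N-2)\Big(3+\frac{2\beta(d-3,N-3)}{N-1}\Big).$$
There are at least $\beta(u,p)$ monomials of degree $u$ in two unrestricted $y$'s, in $z$, and in $p$ further $y$'s with exponents at most $1$.

**Lemma B.1.**

- **(a)** *If $o<d$, then $X\le2N+1+\frac o{N-1}(R-N^2)$. Also $Z=N$ if $o=2$, and $Z\le1+\frac d{2N}(R+N-1)$ if $2<o<d$.*
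- **(b)** *If $d=3$, the final value of $\max(X,Z)$ is $N(N+1)/3$. If also $3M\ge N$, then $S\ge(2N^2+14N-6)/9$.*
- **(c)** *Let $d\ge5$ and $N\ge3$. If $a\ge2$ and $Md>N$, then*
$$S\ge M\Big(\frac{a(N-1)-2}{N+1}\,\beta(d-a-1,N-2)-1\Big)+N+1 .$$
*If $a\le0$, or if $a=1$ and $Md>N$, then $S\ge M(\Sigma_d-1)+3$.*
- **(d)** *If $Md>N$, then always $S\ge2N-2$.*

*Proof.* Let $t_i(\cdot)$ and $t_z(\cdot)$ denote the sums of the exponents of $y_i$ and of $z$ over a set of monomials. Over all monomials, $t_i=T_d$.

Consider the block of level $a\ge1$ at $b_j$. Put $a_i=a$ for $i<j$, and $a_i=a+1$ for $j\le i<N$. Let $\mathcal A$ be the set of monomials with $\alpha_i<a_i$ for all $i<N$. Let $\mathcal R$ be its complement, and let $\mathcal B\subset\mathcal A$ be the part with $\alpha_j=a$. The block lies in $\mathcal B$. Let $B_i$ count the monomials that violate the $i$-th constraint only.

Summing with $\alpha_i+\alpha_N$ fixed gives
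$$t_N(\mathcal A)-t_i(\mathcal A)=a_iB_i,\qquad t_N(\mathcal B)=B_j .$$
The analogue of the first identity holds within $\mathcal B$. Summing with $\alpha_N+2\rho$ fixed shows that $t_N-2t_z$ counts the monomials with $\alpha_N$ odd. So $2t_z\le t_N$ on each of these sets.

We have $a_iB_i\ge(a+1)B_j$ for all $i<N$. For $i\ge j$ this is an equality. For $i<j$, sort by the exponent of the other of $y_i,y_j$. Then $B_j$ is a sum of $a$ consecutive terms of an increasing sequence, and $B_i$ is that sum plus the next term. Adding up degrees now gives
$$(N+1)\,t_N(\mathcal A\setminus\mathcal B)\ge d|\mathcal A|+(a(N-1)-2)B_j,\qquad N\,t_N(\mathcal R\cup\mathcal B)\le d|\mathcal R|.\tag{B.1}$$
The first component of the price is at most $t_N(\mathcal B)$. Hence
$$X\le1+t_N(\mathcal R\cup\mathcal B),\qquad Z\le1+\tfrac12t_N(\mathcal R\cup\mathcal B)\quad(o>2),\tag{B.2}$$
while $Z=N\le X$ for $o=2$.

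(a) At least $(N-1)B_j$ monomials have $\alpha_i>a$ for some $i<N$. Charge the current block to them, at $1/(N-1)$ each. At most $N^2-1$ of them were removed by values and gradients. Every monomial removed by an earlier vertex block now carries a total of at most $o/(N-1)$. This bounds $X$. The bound on $Z$ follows from (B.1) and (B.2).

(b) The block at $b_j$ consists of the $y_jy_ky_l$ with $j<k<l$. With $p=N-j+1$,
$$S=M\Big(\frac{(N+3)(N+4)}6+\frac2{N-1}\binom{p-1}3\Big)-\binom p3 .$$
If $3M\ge N$, then $18S\ge N(N+3)(N+4)-(p-1)(p-2)(p+6)$. Take $p=N$.

(c) We have $B_j\ge\beta(d-a-1,N-2)$ and $A\le|\mathcal A|-N-1$ when $a\ge2$. So the first claim follows from (B.1) and (B.2).

The identity within $\mathcal B$ improves the bound on $X$. The blocks of level $2$ save at least $3(N-2)$ in total. The first block of level $1$ saves at least $2\frac{N-2}{N-1}\beta(d-3,N-3)$. These savings add up to $\Sigma_d$. The levels $d-1$, $d-2$ and $2$ contribute at least $2\Sigma_d$ to $t_N(\mathcal R)$, so $Z$ saves as much. For $a=1$, conclude with $A\le|\mathcal A|-3$.

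At level $0$ only the $s-1$ monomials $y_N^{d-2\rho}z^\rho$ with $\rho\ge2$ remain. The final totals satisfy
$$X\le T_d-\Sigma_d-4s+1,\qquad Z\le T_d-\Sigma_d-(s+1)^2/2,$$
which gives the claim.

(d) For $d=3$, use (b). For $d\ge5$ and $N\ge3$, use (c), with $a(d-a)\ge d+1$ for $2\le a\le d-2$, and with $\Sigma_d-1\ge d(2N-5)/(N+1)$.

For $N=2$ and $a\ge1$, we have $t_N(\mathcal A\setminus\mathcal B)\ge|\mathcal A|$. This follows from (B.1) if $a\ge2$, and reads $(s+1)^2\ge2s+2$ if $a=1$. Since $A\le|\mathcal A|-3$, we get $S\ge2$. Level $0$ is treated as in (c), with $\Sigma_d=0$. ∎

**Lemma B.2.** *Let $d\ge3$, $Md>N$ and $\Phi_d=MT_d-D_d$. Then*
$$\Phi_d\ge N+M-2+(N-1)(M-N)_+,$$
*except that $\Phi_3=4$ for $(N,M)=(5,2)$. If $d\ge5$, then also*
$$\Phi_d\ge\frac{Md-N}{N+1}\Big(\binom{N+2}4+N^2-N+3\Big).$$

*Proof.* Increasing $M$ by one adds $T_d\ge N$ to $\Phi_d$, so we may ignore the term $(M-N)_+$. For $d=3$, use $\Phi_3=\frac16(3M-N)(N+1)(N+2)+M-N$.

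For $d\ge5$, let $q_d$ count the monomials with $\alpha_N$ odd. Then $(N+1)T_d=dD_d+q_d$, so
$$(N+1)\Phi_d=(Md-N-1)D_d+Mq_d .$$
Counting monomials in $y_i,y_N,z$, and the monomials $y_1^uy_i^{d-1-u}y_N$, gives $q_d\ge3N+(N-2)(d-2)$. This proves the first bound. The second follows from $D_d\ge q_d\ge q_5=\binom{N+2}4+N^2-N+3$. ∎

## Appendix C. Proof that $\Lambda\ge F$

By concavity, it suffices to treat the widths in C.1–C.4. Between two consecutive ones, both lower bounds lie on the same function $Mh$ or $L_{d,r}$.

### C.1 Small widths when $2M>N$ or $(N,M)=(2,1)$

We treat every $h\le h_1:=\max\{\lceil H_0\rceil,M+N,M+3\}$. Here $H_0=2MN/(3M-N)$. Let $V$ be the odd module, and write $e_j$ for $\min\{e_j(V),m\}$. We claim that
$$c_i\ge Ne_i-\sum_{j<i}(e_i-e_j)+\sum_{p\ge1}(e_i-\eta_p)_+,\tag{C.1}$$
where $\eta_1=3e_1$ and $\eta_p=e_1+e_{\lfloor p/2\rfloor+1}+e_{\lceil p/2\rceil+1}$ for $p\ge2$.

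To see this, apply (F5) at $b_1$, with $\nu=e_i$ and $g_k=x_k$. The kernel contains $x_1^3-3x_1(b_1)^2x_1$, whose value at $b_1$ has order $3e_1$. The part of the kernel that vanishes at $b_1$ contains $VV'V'$, where $V'\subset V$ consists of the elements vanishing at $b_1$. Since $e_j(V')\le e_{j+1}(V)$, (F4) gives the remaining terms.

Insert (C.1) into (F1). If $h\ge M+N+2$, use instead $c_i\ge e_1+\dots+e_N$ for $N<i\le h-M$. Apart from the $\eta$-terms, we obtain $Mhm$ plus a linear form in $e_1,\dots,e_h$. If its coefficients all have one sign, then $\Gamma\ge m\min(Mh,Nh)$. Otherwise the coefficients are, in order:

- $f$ positive numbers $A_j=\Delta+2(f-j)+1$;
- $\Delta$ zeros;
- $k$ negative numbers $-C_s=-(\Delta+2s-1)$.

Here $2f+\Delta=h+N-M$, and either $\Delta\le1$ or $(f,k)=(N,M)$. Put
$$\mathsf A=f(f+\Delta),\qquad\mathsf C=k(k+\Delta),\qquad\theta=\min\{1,\mathsf A/(3\mathsf C)\}.$$
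At the point with coefficient $-C_s$, keep the first $\theta C_s$ of the terms $e_i-\eta_p$, the last one fractionally. We show below that the mean of the first $P$ numbers $\eta_p$, for $P\le\theta C_k$, is at most $3\sum_jA_je_j/\mathsf A$. Granting this and using $e_i\le m$, we get
$$\Gamma/m\ge Mh-(1-\theta)\mathsf C=\min\{Mh,\ L_{1,N-f}(h)\}.$$
At $h=h_1$ this equals $L_{1,0}(h)$.

Among the $3P$ subscripts, the number exceeding $g$ is $2(P-1)_+$ for $g=1$. For $g\ge2$ it is $(P-2g+2)_++(P-2g+1)_+$. We need this number to be at most
$$3P\,\frac{(f-g)(f-g+\Delta)}{f(f+\Delta)}\qquad(1\le g\le f).\tag{C.2}$$
The proportion of subscripts exceeding $g$ increases with $P$, so we bound $P$ first.

If $\Delta\le1$, separate the cases $C_k\le f$ and $C_k>f$. This gives $P\le\max\{f,\frac{4f(f+1)}{3(f+3)}\}$. Moreover $P\le1$ if $(f,\Delta)=(2,0)$. If $\Delta\ge2$, then $H_0>M+N+1$, which forces $N\ge10$ and $M\le N$. Then $P<H_0+M-N\le\frac32N-2$, by convexity in $M$.

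For $f\le5$ we thus have $P\le f$. Substituting $P=f$, or $P=1$ when $(f,\Delta)=(2,0)$, verifies (C.2).

For $f\ge6$ we may take $P=\frac32f-2$. The quadratic $3P(f-g)^2-(2P-4g+3)f^2$ in $g$ has negative discriminant, because $f^2-3f-12>0$. This leaves only the case $0<P-2g+2\le1$. There $g<\frac34f$, so (C.2) is at least $3P/16>1$.

### C.2 The transition when $M\ge2$ and $2M\le N<3M$

Here and in C.3, let $d=d_0$, let $h$ be $\lfloor H_0\rfloor$ or $\lceil H_0\rceil$, and put
$$l=\min\{h,L_{d,0}(h)/M\},\qquad l_\kappa=l+M+1-2\kappa .$$
We prove that $\Gamma\ge Mlm$.

In the present case $d=1$ and $l\ge2N$. Put $u_\kappa=(l_\kappa-N-1)/N\ge\frac12$. For output $\kappa$, first take the gradient and value at $b_1$ as in C.1, at $\nu=\nu_\kappa$. They contribute $\nu-w\cdot\alpha$ for each of $x_1,\dots,x_N,x_1^3$, at the cost $c'_{h+1-\kappa}$.

For $j\ge2$, apply (F5) at $b_j$ to the polynomials whose values and gradients vanish at $b_1,\dots,b_{j-1}$. Use the $N$ monomials
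$$x_j^2x_k\quad(k\le j),\qquad x_1x_jx_k\quad(k>j).$$
Their gradient matrix is triangular after reordering. So they contribute $\sum(\nu-w\cdot\alpha)$, at the cost $c_i-\sum_kw_k$. Multiply this inequality by $\min\{1,(u_\kappa-j+2)_+\}$, and combine the steps by descending induction with (F3). Step $j$ is then charged at
$$i=j-1+\lceil l_\kappa-1-(j-1)N\rceil\le h+1-\kappa-(j-1)M .$$
The numbers on the right are distinct. Charge any $i\le N$ at $N+1$ instead. The multipliers add up to $M(l-1)/N\le h-N$, so (A.1) covers all costs.

It remains to check condition (ii). Let $\omega_j$ be the sum over $\kappa$ of the multipliers of step $j$, and let $u=\sum_\kappa u_\kappa$. The total degree is at most $Nh$, so $h\ge M+1+3u$. Also $2u\ge N-2$. For $j\ge2$, the total exponent of $x_j$ is $M+u+\omega_j(N+j)$. Since $w$ is increasing, we need, for $1\le f<N$ and $r=N-f$,
$$r(M+u)+\sum_{j>f}\omega_j(N+j)\le r(h-f).\tag{C.3}$$
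For $(N,M)=(5,2)$ and $(8,3)$, substitute $h=20$ and $48$, with $(\omega_2,\omega_3,\dots)=(2,2,\frac85)$ and $(3,3,3,3,\frac52,\frac18)$.

In all other cases $u_\kappa\le N-3$, so only $j\le N-2$ occurs. It suffices to show that $2ru-\sum_{j>f}\omega_j(N+j)\ge r(f-1)$. An output with $u_\kappa\le f-1$ contributes $2ru_\kappa$ to the left side. Any other output contributes at least
$$2r(f-1)-(r-2)_+(2f-2)=2(f-1)\min(r,2).$$
If all outputs are of the first kind, use $2u\ge N-2$. If all are of the second kind, use $r<3M$. Otherwise some output of the first kind has $u_\kappa\ge\max\{\frac12,f-2\}$, and it alone suffices.

### C.3 The transition when $N\ge3M$

Now $d\ge3$. Put $d'=d+2$. Then
$$H_0-D_d=\sum_{k\le d,\ k\text{ odd}}\frac{(N-Mk)\,n_k}{Md'-N},\qquad D_{d'}-H_0=\frac{N\Phi_{d'}}{Md'-N}.\tag{C.4}$$
Each $U_0$ will consist of $V_d$ and a random set of monomials of degree $d'$, of expected size $l_\kappa-D_d$. The $j$-th gradient block has index at most $h+M-1-(j-1)N$. So (iii) holds for the gradient blocks.

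For $\gamma\in\mathbb R^N_{\ge0}$ with sum $|\gamma|$, and $k\ge3$, let $\theta^{k,\gamma}$ give weight $\gamma_i\gamma_j/(Mk|\gamma|)$ to $x_i^{k-1}x_j$. Its total is $|\gamma|/(Mk)$. Used in all $M$ outputs, it adds $\sum_j\gamma_jw_j$ to the left side of (ii).

**The case $N=3M$.** Here $h=l=D_3+N=MT_3+5M$. Take the weights $\frac{l_\kappa-D_3}N\theta^{5,\gamma}$, with $\gamma_j=8M+1-2j$. They are at most $1$, and they give equality in (ii).

Insert the top block into the standard chain just after the gradient blocks. Its price is at most $g/M$, where $g=8M-1+\frac83(M-1)$. Condition (iii) reduces to $NM+g+M-2\le N^2$ and $S\ge g-2M-1$. The first holds for all $M\ge1$. The second follows from Lemma B.1(b).

**The case $N>3M$.** For $|\alpha|=d'$, take
$$\theta_{\kappa\alpha}=\frac1{n_{d'}}\Big(l_\kappa-D_d+\frac{N(N+1)}{Md'(N+d')}\sum_j(N+1-2j)\alpha_j\Big).$$
Condition (ii) follows from $\sum_{|\alpha|=d'}(\alpha_1^2-\alpha_1\alpha_2)=\binom{N+d'}{d'-1}$. Each $n_{d'}\theta_{\kappa\alpha}$ is within $E$ of $l-D_d$, where
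$$E=\frac{N(N^2-1)}{M(N+d')}+M-1 .$$
For $(N,M)=(4,1)$ we have $E=\frac{20}3$. Otherwise $(N^2-1)/(N+d')\le N-3$. Using this for $M\ge2$, and $d'>N$ for $M=1$, we get
$$E\le N(N-2M)-M.\tag{C.5}$$

Both quantities in (C.4) are at least $E+1$. For the second, this follows from Lemma B.2 and (C.5). The first is at least $n_3\ge N(N-2)$ if $d\ge5$, and at least $(n_3+N^2-MN)/(2M)$ if $d=3$. Hence $0\le\theta_{\kappa\alpha}\le p\le1$, where $p=(l-D_d+E)/n_{d'}$.

Use the standard chain in $V_{d'}$. For the vertex blocks, enlarge $U_0$ to $V_{d'}$ on an event of probability $p$, outside of which $U_0=V_d$. The expected value of $D$ is then at most $h+E$, and that of $MT$ is at most $h+Md'E/N$. So (iii) holds for a vertex block as soon as
$$\mathbb E\,[R-M\max(X,Z)]\ge E\qquad\text{or}\qquad\mathbb E\,S\ge N+Md'E/N.\tag{C.6}$$

*Orders $o<d$.* Here $Mo\le N-1$. For both spaces, Lemma B.1(a) gives $R-MX\ge N(N-2M)-M$. If $o=2$, then $Z\le X$. If $o\ge3$, then $N\ge d\ge5$ and $R\ge N^2+(N-1)\binom N2$, so
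$$R-MZ\ge\tfrac3{10}R-\tfrac7{10}N-M\ge N(N-2)-M .$$
By (C.5), the first alternative in (C.6) holds.

*Orders $o\ge d$, with $(N,M)\ne(4,1)$.* Here $N\ge5$, and $M\ge2$ if $d=3$. It suffices to show that $S\ge d'(N-3)+N+2(M-1)$ for both spaces. There are three cases.

- At level $2$ of $V_{d'}$, Lemma B.1(c) gives $S\ge M\big((N-2)\binom d2+d-1\big)+N+1$. This suffices because $M\binom d2\ge d'$.
- At level at most $1$ of $V_k$, where $k\in\{d,d'\}$ and $k\ge5$, use Lemma B.1(c) and $\Sigma_k\ge(N-3)\big(3+\frac32\binom{k-2}2\big)+\frac{15}2$. When $k=d=5$ and $M=1$, note that $N\le6$.
- For the exhausted space $V_3$, we have $S=M(N+3)(N+4)/6$, which suffices for $M\ge2$.

*Orders $o\ge3$, with $(N,M)=(4,1)$.* At order $3$, Lemma B.1(a) still gives the first alternative. At higher orders, $S=\frac{28}3$ for $V_3$ and $S\ge16$ for $V_5$. Since $p=\frac{29}{42}$, the mean exceeds $\frac{37}3$, as required.

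### C.4 The remaining breakpoints

Let $d\ge3$ be any odd integer with $Md>N$. Let $1\le f\le N$ and $h=MT_d+2f-N-1$. Then $h+N+1-2j=MT_d+2(f-j)$.

Put $\gamma_j^{+}=2(f-j)_+$ and $\gamma^-_j=2(j-f)_+$. In every output, start with weight $1$ on the monomials of $V_d$, add $\theta^{d+2,\gamma^+}$, and subtract $\theta^{d,\gamma^-}$. The weights lie in $[0,1]$, and (ii) holds with equality. With $r=N+1-f$, their total is
$$MD_d+\frac{f(f-1)}{d+2}-\frac{r(r-1)}d=L_{d,r}(h)=L_{d,r-1}(h).$$
Condition (i) follows from Lemma B.2, and by substitution when $(N,M,d)=(5,2,3)$.

Enlarge $U_0$ at the outset so that it contains $V_d$. Its expected dimension is then at most $D_d+f-1$. Use the standard chain with the top block inserted after the gradient blocks. The top block has price $2(f-1)/M$. For the gradient blocks $2\le j\le N$, the top block and the vertex blocks, (iii) follows respectively from
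$$\Phi_d\ge N+M-2+(j-1)(M-N),\qquad\Phi_d\ge2N-3+N(M-N),\qquad S\ge2N-2 .$$
These hold by Lemmas B.2 and B.1(d), also in the exceptional case. This proves $\Lambda\ge F$. ∎

## Appendix D. Proof that $\Lambda^*\ge\min\{F,G\}$

Now $V^1=(x)^2$, and $V^\kappa=(x)$ for $\kappa\ge2$. We treat the widths of C.1–C.3, and we prove that $\Lambda^*(MT_d)\ge MD_d$ when $d\ge3$ and $Md>N$. Concavity then gives a bound $\Lambda^*\ge Mh$ or $\Lambda^*\ge L_{d,0}$ on each remaining interval. The pair $(N,M)=(2,1)$ is completed in D.4.

### D.1 The widths of C.1

Let $e_j$ now refer to the module $(x)$, and divide all orders by $m$. The proof of (C.1) applies with $\eta_p-e_1$ in place of $\eta_p$. Counting only the outputs $\kappa\ge2$ raises every coefficient in C.1 by one, and the constant becomes $(M-1)h$. By (F4), the $p$-th term of the first output is at least $(1-e_i-e_j)_+$ whenever $i+j=p+1$.

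Put $q=h+N-M+1$. If $q\le1$, we obtain $Nh$. If $2h\le q$ and $q>2$, the terms $1-e_1-e_p$ give $Mh$. So assume that $q=2$ or $3\le q<2h$.

**The case $q\ge9$.** Then $f\ge4$ and $k\ge1$ in C.1. Keep the same $\eta$-terms. Add $1-e_1-e_j$ with weight $1$ for $j\le f+\Delta$, and with weight $\vartheta_s=(1-(1-\theta)C_s)_+\le\theta$ at the point with coefficient $-C_s$. We obtain the bound of C.1 plus
$$\Big(\mathsf A-2\theta\mathsf C-f-\Delta-\sum_s\vartheta_s\Big)e_1 .$$
For $f\ge5$ this is nonnegative, because $\theta\mathsf C\le\mathsf A/3$ and $\theta k\le\sqrt{\mathsf A/3}$. For $f=4$, substitute $k=1,2$. For $k\ge3$, use $\sum\vartheta_s=\theta$ if $\Delta=0$, and $\theta k\le\frac53$ if $\Delta=1$.

**The case $2\le q\le8$.** The coefficient of $e_i$ is $q+1-2i$. In the table, $ij$ denotes a term $1-e_i-e_j$ of the first output. The symbol $[ij]_p$ denotes the term $e_p-e_i-e_j$ in the bound for $c_p$. After the listed terms are added, every coefficient of $e_i$ with $i>q/2$ is nonpositive, and we use $e_i\le1$. The remaining linear form is nonnegative, because the $e_i$ increase.

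| $q$ | $h$ | terms added | lower bound |
|---|---|---|---|
| 2 | $\ge1$ | $\frac12 11$ | $Nh-\frac12$ |
| 3 | $\ge2$ | $11$ | $Nh-1$ |
| 4 | $\ge3$ | $11,12$ | $Nh-2$ |
| 5 | $3$ | $11,12,\frac12 22,\frac13 13,\frac13[11]_3$ | $3M-\frac16$ |
| 5 | $\ge4$ | $11,12,[11]_4$ | $Nh-3$ |
| 6 | $\ge4$ | $11,12,22,\frac12 23,[11]_4$ | $Nh-\frac92$ |
| 7 | $4$ | $11,12,13,23$ | $Mh$ |
| 7 | $\ge5$ | $11,12,13,23,[11]_5,[22]_5$ | $Nh-6$ |
| 8 | $5$ | $11,12,22,23,33,[11]_5$ | $Mh$ |
| 8 | $\ge6$ | $11,12,22,23,33,[11]_5,[11]_6,[22]_6$ | $Nh-8$ |

Each bound is $Mh$ or a term of $G$, except when $N=2$ and $h=M+3$. In that case, if $M\ge2$, use $c_3,c_4\ge e_1+e_2$. The coefficients become $5,3,0,0,-3,\dots$, and the terms $11,12,22,[11]_5$ give $2M+2=L_{1,0}(h)$. Thus $\Lambda^*(h_1)\ge L_{1,0}(h_1)$ whenever $(N,M)\ne(2,1)$.

### D.2 The widths of C.2

We change the monomials used in C.2. For the first output, use $x_1x_k$ at $b_1$, and take the value of $2x_1^3-3x_1(b_1)x_1^2$. This loses $Nw_1$. For the other outputs, take the value of $x_1^2-2x_1(b_1)x_1$. At $b_2$, replace $x_1x_2x_k$ by $x_2x_k$ for $k>2$. These two changes gain $(M-1+(N-2)\omega_2)w_1$. This is at least $Nw_1$, since $\omega_2\ge\frac32$ and $N\ge4$.

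### D.3 Large widths

Put $n=N+1$, $\mathsf D_k=\binom{N+k}k$ and $\mathsf T_k=k\mathsf D_k/n$. Let $U_0$ consist of the elements of $V^\kappa$ of degree at most $k$. Here $k\ge2$ is random and takes two consecutive values $e-1$ and $e$. Then (ii) follows from
$$\sum_\kappa\mathbb E\,\mathsf T_k-1\le h-N+1,\tag{D.1}$$
which says that the total degree is at most $N(h-N+1)$.

**The chain.** In this subsection let $z=1-\sum_jy_j$, $\delta=v(z)$ and $\mathsf Y^+=O[y,t^{-\delta}z]$. This ring is generated by the barycentric coordinates with respect to $b_1,\dots,b_n$. Polynomials of degree at most $k$ are forms of degree $k$ in these coordinates.

Lemmas A.1 and A.2 hold for these $n$ points, with the same proofs. One replaces $\mathsf Y$ by $\mathsf Y^+$ and $c_i'$ by $c_i''=c_i'-\delta$, for $i>n$. The index becomes $n+\lceil\mathbb E\dim\rceil$. A vertex block of order $o$ has scalar price $o/N$ per monomial.

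Take the values and gradients at $b_1,\dots,b_N$ with respect to $\mathsf Y$. Then pass to $\mathsf Y^+$, and enlarge $U_0$ to all polynomials of degree at most $k$. Continue with the value and gradient at $b_n$, and then with the vertex blocks of orders $2,3,\dots$ at $b_1,\dots,b_n$.

The exponents $\rho$ of the monomials $y^\alpha z^\rho$ of degree $k$ with $\alpha\ne0$ add up to $\mathsf T_k-k$. So the first $N$ gradient blocks and the change of ring together lose at most $(\mathsf T_k-k)\delta$, beyond the costs measured by $c''$. In every case below $\sum_\kappa\mathbb Ek\ge3$. By (D.1), the total loss is then at most the $(h-n)\delta$ available in (A.1). Hence Proposition A.3 applies, with all indices taken larger than $n$.

**The prices.** For fixed $k$, let $R$ be the number of dimensions that the earlier gradient and vertex blocks remove from the full space of degree at most $k$. The index is at most $\lceil\mathbb E(\mathsf D_k-R)\rceil$.

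Charge the current block equally to the monomials of lower order, as in Lemma B.1(a); each receives at most $1/n$. A nonempty block has $o\le k-1$ and $o/N\le k/n$. We obtain
$$X\le1+\frac knR,\qquad\text{and}\qquad X\le2n+\frac{k-1}N(R-nN)\quad\text{for vertex blocks with }k\ge3.\tag{D.2}$$
For $k=2$, the gradient blocks have sizes $N,N-1,\dots,1$ and nothing else has positive price. The first bound is then immediate.

Suppose that $2M\le N$ and $M(k-1)\le N$. Then $R-MX\ge N-2M$ for the gradient blocks $2,\dots,N$. For the later blocks,
$$R-MX\ge n(N-2M)\quad(k\ge3),\qquad R-MX\ge\tfrac12N(n-2M)\quad(k=2).\tag{D.3}$$

**An exchange.** Suppose that each output has a weighted selection of odd monomials that includes $V_3$, with total degree at most $Nh$. In each output, bring in all $n_2$ quadratic monomials and discard equally many others. In the first output, the discarded monomials include the $N$ linear ones.

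If $M\ge2$, discard cubics. This saves $Mn_2-2N\ge N(N-1)$ in total degree. If $M=1$, discard monomials of degree at least $5$; the selections below contain enough of them. This saves $3n_2-4N$, which is at least $N(N-1)$ for $N\ge3$. For $N=2$, also replace one quintic by a quartic. Choosing the same number of monomials by lowest degree is cheaper still, so it satisfies (D.1).

**The widths of C.3.** Apply the exchange to the selection of C.3, giving output $\kappa$ its $l_\kappa$ monomials of lowest degree.

We have $M(e-1)\le N$. This is clear if $M(d+1)\le N$, since $l_\kappa\le D_{d+2}$. Otherwise, (C.4) and the ratios $n_{j+1}/n_j\ge\frac34(M+1)$ for $j\le d$ give $H_0-D_d\le n_{d+1}$. Then $l_\kappa\le\mathsf D_{d+1}-n$, so $e\le d+1$.

For the gradient blocks $2,\dots,N$, count dimensions in $U_0$ itself. The number removed exceeds $MX$ by at least $N-1-2M\ge M-1$, which gives (iii). For the later blocks, $\mathbb E\mathsf D_k\le h+M+N$, while (D.3) gives $R-MX\ge M+N$. Here we use that $k=2$ does not occur when $M=1$. Thus $\Lambda^*(h)\ge Ml$.

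**The width $h=MT_d$.** Let $d\ge3$, $Md>N$ and $(N,M,d)\ne(2,1,3)$. Use the same law of $k$ in all outputs, with $\mathbb E\mathsf D_k=D_d+1+N/M$. The total count is $MD_d$. The exchange applied to $V_d$ gives (D.1). Lemma B.2 gives $\mathbb E\mathsf D_k\le\min\{h,h-M+2\}$, which implies (i).

If $M(e-1)\le N$, then $R\ge MX$ for the blocks in (iii), so (iii) holds. Otherwise $Mk\ge n$ for both values of $k$. Then (D.1) and (D.2) give
$$\mathbb E(MX+\mathsf D_k-R)\le M\,\mathbb E(\mathsf T_k-k+1)+n\le h+3-M(\mathbb Ek-1).$$
It remains to see that $M(\mathbb Ek-1)\ge3$. This is clear for $M\ge3$. For $M=2$ it follows from $n_3+N\ge2n_2$. For $M=1$ it follows from $n_5+N\ge n_2+n_4$. Thus $\Lambda^*(MT_d)\ge MD_d$.

### D.4 The case $(N,M)=(2,1)$

The widths $h\le3$ were treated in D.1.

For $h=4$, apply (F5) at $b_1$ with $x_1^2$ and $x_1x_2$. Then use the value of $2x_1^3-3x_1(b_1)x_1^2$, with weight $\frac23$, and then the element $x_2^2$. This gives
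$$\ell_{\nu_1}(V^1)\ge\tfrac{11}3\nu_1-5w_1-3w_2-c_4'.$$
By (A.1), $\Lambda^*(4)\ge\frac{11}3$.

For $h=8$, give weight $\frac13$ to $x_2^3$, and weight $1$ to the other monomials of degrees $2$ and $3$. Use the chain in the span of these seven monomials. After the gradient blocks, only $y_1y_2z$ remains, at cost at most $c_i'$. The last two blocks have indices $5$ and $3$. Proposition A.3 gives $\Lambda^*(8)\ge\frac{19}3$. Hence $\Lambda^*(h)\ge\frac23h+1$ for $4\le h\le8$.

For $h=20$, the choice $k=4$ satisfies (D.1), and the last argument of D.3 gives $\Lambda^*(20)\ge12$. The chord from $h=8$ to $h=20$ lies above $L_{3,0}(h)=\frac25h+\frac{16}5$ for $h\ge9$. Larger widths are covered by D.3 and concavity. This completes the proof of Proposition 4.2. ∎
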